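\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic,float}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\X}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sh}{\widehat{S}}
\newcommand{\yt}{\widetilde{y}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}

\title{An Elementary Proof of the Complexity Bounds for\\
Non-Convex Uniformly Concave Saddle Point Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many min-max models are non-convex in the primal variable and carry a
uniformly convex penalty on the dual one. For such problems with H\"older
continuous derivatives, Alkousa, Gasnikov, Dvurechensky, Sadiev and Razouk
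bounded separately the numbers of first-order and higher-order oracle calls
needed to find an approximately stationary point. Their argument rests on the
smoothness of the maximum function and on the theory of accelerated tensor
methods. We prove the same bounds without either. The outer method is kept and
is analyzed through one inequality, which does not involve the gradient of the
maximum function. For the inner problem we use a method in which every tensor
step either lowers the objective by a fixed amount or lowers the squared
distance from an auxiliary point to the solution by a fixed amount. Counting
the two kinds of steps gives the accelerated rate.
\end{abstract}

\noindent\textbf{Keywords:} saddle point problem, non-convex optimization,
uniform convexity, tensor method, oracle complexity.

\section{Introduction}

Saddle point problems arise whenever a decision has to perform well against a
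worst case, as in robust optimization \cite{BEN} and adversarial training
\cite{SND}. In learning applications the objective is seldom convex in the
decision variable, and the goal is an approximately stationary point of the
maximum function.

For smooth non-convex concave problems, a stationarity measure can be brought
below $\epsilon$ with $\widetilde{\mathcal O}(\epsilon^{-3})$ gradient
evaluations \cite{TJNO}.\footnote{The symbol $\widetilde{\mathcal O}$ hides
logarithmic factors.} Under strong concavity with condition number $\kappa$,
gradient descent ascent needs $\mathcal O(\kappa^2\epsilon^{-2})$ evaluations
\cite{LJJ1}, and an accelerated scheme needs
$\widetilde{\mathcal O}(\sqrt\kappa\,\epsilon^{-2})$ \cite{LJJ2}.

Alkousa et al.\ \cite{AGDSR} treated uniform concavity of degree $q\ge2$, with
a $\nu$-H\"older $p$-th derivative in the dual variable. Their main result
\cite[Theorem 2]{AGDSR} concerns $q=p+\nu$. On the outer level, its proof shows
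that the maximizer is H\"older continuous, applies a Danskin-type formula, and
deduces that the maximum function has a H\"older gradient. It then passes to an
inexact oracle by a lemma of Nesterov \cite{Nes15} and invokes the convergence
theorem of Dvurechensky \cite{Dvu}. On the inner level, it invokes the
Restarted Unified Acceleration Framework (Restarted UAF) of Song, Jiang and Ma
\cite{SJM}.

Most of the difficulty lies in this last ingredient, which supplies the
exponent $2/(3q-2)$. Like the scheme of Monteiro and Svaiter \cite{MS}, it
searches for a coupling coefficient at each iteration. The search was later
removed by Kovalev and Gasnikov \cite{KG} and by Carmon et al.\ \cite{CHJJS}.
The shortest analysis known to us is Dorn's \cite[Lemma 2.2]{Dorn}, written for
integer $q$. It follows \cite{CHJJS} and uses implicitly defined growing
weights, a damping factor, and an energy that combines the objective gap with a
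squared distance.

We give a proof of both bounds of \cite{AGDSR} that quotes nothing beyond
Taylor's formula and basic convexity. It has two main points.
\begin{itemize}
\item We bound the objective from above \emph{before} maximizing over the dual
variable (Lemma~\ref{lem:model}). This replaces all the regularity statements
above, and it also accounts for the error of the inner solver.
\item We solve the inner problem with a constant coupling coefficient, updating
only one of two points at each step (Lemma~\ref{lem:inner}). Each point has its
own measure of progress, so no weights, damping, search or joint energy are
needed.
\end{itemize}
The outer method is that of \cite{AGDSR}, while the inner one is different. Our
outer analysis holds for every inner solver. It therefore also covers the
original pairing with Restarted UAF, if the published rate of that algorithm is
quoted (Remark~\ref{rem:uaf}).

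Several ideas are borrowed. The descent estimate and the count of rejected
trials in Lemma~\ref{lem:outer} follow \cite{Dvu,NP}. Absorbing the inner error
by a Young-type inequality appears, for bilinear coupling, in
\cite[Section 1.3]{Dvu}. Lemma~\ref{lem:step} is a form of the standard
estimate for a tensor step \cite{Nes21,GN}. The view of acceleration as a
trade-off between two kinds of progress is that of Allen-Zhu and Orecchia
\cite{AO}; see \cite{MBGM} for a recent first-order method that couples descent
with a bound on movement. Two kinds of steps, damped and undamped, are already
distinguished in \cite{CHJJS,Dorn}. Phases that reduce the gap by a constant
factor occur in \cite{Lan} and \cite[Section 4.2]{Dorn}. Our count of the moves
of the auxiliary point is the classical argument for the relaxation method
\cite{Agmon}.

Section 2 states the problem and proves two inequalities. Section 3 analyzes
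the two algorithms and combines them into the main theorem. Section 4
concludes.

\section{Problem Statement and Preliminaries}

\subsection*{The Problem and Its Assumptions}

All norms are Euclidean or the induced operator norms, and
$\log_2^+t=\log_2\max\{1,t\}$. The problem is
\begin{equation}\label{eq:problem}
\min_{x\in\X}\ \max_{y\in\R^{n_y}}\ \{F(x,y)-h(y)+r(x)\}.
\end{equation}
Here $\X\subset\R^{n_x}$ is convex and compact with diameter $D_0$, the
function $r:\X\to\R$ is convex, and $F(x,\cdot)$ is concave for each $x\in\X$.
Fix an integer $p\ge1$ and $\nu\in(0,1]$ with $q:=p+\nu\ge2$. The function $h$
is differentiable, and there are positive constants
$\sigma,L_{xx},L_{xy},L_{yy}$ such that, for all $x,x'\in\X$ and
$y,y'\in\R^{n_y}$,
\begin{gather}
h(y')\ge h(y)+\ip{\nabla h(y)}{y'-y}+\frac{\sigma}{q}\|y'-y\|^q,
\label{eq:uc}\\
\|\nabla_xF(x,y)-\nabla_xF(x',y')\|\le L_{xx}\|x-x'\|^\nu+L_{xy}\|y-y'\|^\nu,
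\label{eq:hx}\\
\|\nabla_y^pF(x,y)-\nabla_y^pF(x,y')\|\le L_{yy}\|y-y'\|^\nu.
\label{eq:hy}
\end{gather}
The \emph{first-order oracle} returns $\nabla_xF(x,y)$. The \emph{higher-order
oracle} returns $F(x,y)$ and its derivatives in $y$ up to order $p$. As in
\cite{AGDSR,Dvu,SJM}, the composite terms $r$ and $h$ are given explicitly, and
the auxiliary problems \eqref{eq:tensor} and \eqref{eq:prox} that contain them
are solved without further oracle calls.

Write
\[
\Sh(x,y)=F(x,y)-h(y),\qquad g(x)=\max_y\Sh(x,y),\qquad e_x(y)=g(x)-\Sh(x,y).
\]
Thus \eqref{eq:problem} is the problem of minimizing $\Phi=g+r$ over $\X$, and
$e_x(y)$ is the error of $y$ in the inner problem. The function $-\Sh(x,\cdot)$
inherits \eqref{eq:uc} from $h$. It therefore has a minimizer $y^*=y^*(x)$, at
which its gradient vanishes, and
\begin{equation}\label{eq:growth}
e_x(y)\ge\frac{\sigma}{q}\|y-y^*\|^q\qquad\text{for all }y.
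\end{equation}
For a starting point $x_0\in\X$, the bounds are expressed through
\[
\alpha=\frac{\nu}{q-\nu}=\frac{\nu}{p},\qquad
L_g=L_{xy}\Big(\frac{qL_{xy}}{\sigma}\Big)^{\alpha}+L_{xx}D_0^{\nu-\alpha},
\]
\[
L=\max\{L_{yy},\sigma\},\qquad \Delta=\Phi(x_0)-\inf_{\X}\Phi .
\]
The numbers $\alpha$ and $L_g$ are exactly $\nu_g$ and $L_\nu(g)$ of
\cite{AGDSR}.

\subsection*{Auxiliary Statements}

The first lemma is all that the outer method needs to know about $g$.

\begin{lemma}\label{lem:model}
For all $x,z\in\X$ and $\yt\in\R^{n_y}$,
\[
g(z)\le\Sh(x,\yt)+\ip{\nabla_xF(x,\yt)}{z-x}+2L_g\|z-x\|^{1+\alpha}+2e_x(\yt).
\]
\end{lemma}

\begin{proof}
Let $s=\|z-x\|$ and $C=L_{xy}(qL_{xy}/\sigma)^\alpha$. For every $t\ge0$,
\[
L_{xy}\,s\,t^\nu\le\frac{\sigma}{q}t^q+Cs^{1+\alpha},
\]
since the first term on the right suffices when $t^p\ge qL_{xy}s/\sigma$, and
the second suffices otherwise. Take any $y$. The mean value theorem,
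\eqref{eq:hx} and the subadditivity of $t\mapsto t^\nu$ give the first
inequality below. The preceding bound, \eqref{eq:growth} and $s\le D_0$ give
the second:
\begin{align*}
\Sh(z,y)-\Sh(x,y)-\ip{\nabla_xF(x,\yt)}{z-x}
&\le L_{xx}s^{1+\nu}
 +L_{xy}s\big(\|y-y^*(x)\|^\nu+\|\yt-y^*(x)\|^\nu\big)\\
&\le 2L_gs^{1+\alpha}+e_x(y)+e_x(\yt).
\end{align*}
Substitute $\Sh(x,y)+e_x(y)=g(x)=\Sh(x,\yt)+e_x(\yt)$ and maximize over $y$.
\end{proof}

For the inner problem, fix $x$ and put $\varphi=-F(x,\cdot)$ and
$f=\varphi+h$, so that $e_x(y)=f(y)-f(y^*)$.

\begin{definition}
Let $P_w$ be the Taylor polynomial of $\varphi$ of degree $p$ at $w$. The
\emph{tensor step} from $w$ is a point
\begin{equation}\label{eq:tensor}
T(w)\in\arg\min_y\Big\{P_w(y)+h(y)+\frac{2L}{q}\|y-w\|^q\Big\}.
\end{equation}
\end{definition}

The minimum is attained because $q>p$ and $h$ is bounded below.

\begin{lemma}\label{lem:step}
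Let $u=T(w)$ and $G=\nabla f(u)$. Then, for every $\theta>0$,
\[
\ip{G}{w-u}+L\theta^q\ge\frac{\theta}{3}\|G\|.
\]
\end{lemma}

\begin{proof}
Let $\rho=\|u-w\|$. The optimality condition in \eqref{eq:tensor} reads
\[
G=2L\rho^{q-2}(w-u)+\big(\nabla\varphi(u)-\nabla P_w(u)\big).
\]
By Taylor's formula and \eqref{eq:hy}, the last bracket has norm at most
$L\rho^{q-1}$. Hence $\ip{G}{w-u}\ge L\rho^q$ and $\|G\|\le3L\rho^{q-1}$. The
claim follows from $\rho^q+\theta^q\ge\max\{\rho,\theta\}^q\ge\theta\rho^{q-1}$.
\end{proof}

\section{The Algorithms and Their Combination}

\subsection*{Algorithm for the Outer Problem}

Let $d$ be a $1$-strongly convex prox-function on $\X$, with a selection of
subgradients $\nabla d$ on a set $\X^\circ\subseteq\X$. An example is
$d=\frac12\|\cdot\|^2$ with $\X^\circ=\X$. We use only the inequality
$\ip{\nabla d(z)-\nabla d(x)}{z-x}\ge\|z-x\|^2$ for $x,z\in\X^\circ$.

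\begin{definition}[\cite{Dvu}]
A point $z\in\X^\circ$ is a \emph{$\delta$-proximal point} for $(x,a,M)$ if,
for some $\zeta\in\partial r(z)$,
\begin{equation}\label{eq:prox}
\ip{a+M(\nabla d(z)-\nabla d(x))+\zeta}{x'-z}\ge-\delta
\qquad\text{for all }x'\in\X.
\end{equation}
\end{definition}

Algorithm~\ref{alg:outer} is the adaptive gradient method of \cite{Dvu} used in
\cite{AGDSR}. We write it as a single loop, whose passes we call \emph{trials},
and we specify the inner accuracy. There are no uncontrolled oracle errors in
this problem. Following \cite{AGDSR}, an \emph{$\eps$-solution} is a point $z$
that passes the test \eqref{eq:test} and whose gradient mapping satisfies
$\|M(x-z)\|^2\le\eps$.

\begin{algorithm}[H]
\caption{Adaptive gradient method \cite{Dvu}}\label{alg:outer}
\begin{algorithmic}[1]
\REQUIRE $x_0\in\X^\circ$, accuracy $\eps>0$, initial guess $L_0>0$.
\STATE $x\leftarrow x_0$, \ $M\leftarrow L_0$.
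\LOOP
\STATE Put $\delta=\eps/(20M)$. Find $\yt$ with $e_x(\yt)\le\delta/2$, and put
$a=\nabla_xF(x,\yt)$.
\STATE Find a $\delta$-proximal point $z$ for $(x,a,M)$, and $\yt'$ with
$e_z(\yt')\le\delta/2$.
\STATE Test whether
\begin{equation}\label{eq:test}
\Sh(z,\yt')\le\Sh(x,\yt)+\ip{a}{z-x}+\frac M2\|z-x\|^2+2\delta.
\end{equation}
\IF{the test fails}
\STATE $M\leftarrow2M$. \hfill(rejection)
\ELSIF{$\|M(x-z)\|^2>\eps$}
\STATE $x\leftarrow z$, \ $M\leftarrow M/2$. \hfill(move)
\ELSE
\RETURN $z$.
\ENDIF
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:outer}
Let $M_*=(40L_g)^{1/\alpha}\eps^{-\frac{1-\alpha}{2\alpha}}$. However $\yt$ and
$\yt'$ are found, Algorithm~\ref{alg:outer} keeps $M\le\max\{L_0,2M_*\}$ and
stops after at most
\begin{equation}\label{eq:N}
N=\frac{16M_*\Delta}{\eps}+2\Big|\log_2\frac{L_0}{M_*}\Big|+2
\end{equation}
trials.
\end{lemma}

\begin{proof}
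In a given trial, write $s=\|z-x\|$ and $t=Ms/\sqrt\eps$, so that
$\frac M2s^2=10\delta t^2$.

\emph{A trial with $M\ge M_*$ is not rejected.} Since $0<\alpha\le1$,
\[
\frac M2s^2+\delta=\delta(10t^2+1)\ge\delta t^{1+\alpha}
=\frac{M^\alpha\eps^{(1-\alpha)/2}}{20}\,s^{1+\alpha}\ge2L_gs^{1+\alpha}.
\]
As $\Sh(z,\yt')\le g(z)$ and $2e_x(\yt)\le\delta$, Lemma~\ref{lem:model} gives
\eqref{eq:test}.

\emph{A move lowers $\Phi$ by more than $\eps/(4M)$.} Taking $x'=x$ in
\eqref{eq:prox} gives $\ip{a}{z-x}+r(z)-r(x)\le\delta-Ms^2$. Add this to
\eqref{eq:test}, and use $\Sh(x,\yt)\le g(x)$ and
$\Sh(z,\yt')\ge g(z)-\delta/2$. Since $t>1$ in a move,
\[
\Phi(z)-\Phi(x)\le\tfrac72\delta-10\delta t^2<-5\delta=-\frac{\eps}{4M}.
\]

\emph{Counting.} By the first claim, every rejection leaves $M<2M_*$. This
gives the bound on $M$. It also shows that $M\ge2M_*$ only during an initial
run of at most $\log_2^+(L_0/M_*)$ trials, along which $M$ is halved. By the
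second claim, the number $A$ of moves is therefore at most
$\log_2^+(L_0/M_*)+8M_*\Delta/\eps$. Just after the $B$-th rejection we have
$2^{B-A}L_0\le M<2M_*$, so there are at most $A+1+\log_2^+(M_*/L_0)$
rejections. Adding the moves, the rejections and the final trial gives
\eqref{eq:N}.
\end{proof}

\subsection*{Algorithm for the Inner Problem}

Fix $y_0\in\R^{n_y}$ and set
\[
\tau=\Big(\frac{\sigma}{L}\Big)^{\frac{2}{3q-2}}\in(0,1],\qquad
E_0(x)=\Big(\frac{q}{\sigma}\,\|\nabla_y\Sh(x,y_0)\|^q\Big)^{\frac1{q-1}}.
\]
Algorithm~\ref{alg:inner} minimizes $f=-\Sh(x,\cdot)$. It keeps a current point
$y$, an auxiliary point $v$, and a bound $E$ on the error of $y$. If $G=0$, we
read $G/\|G\|$ as $0$.

\begin{algorithm}[H]
\caption{Descend or cut}\label{alg:inner}
\begin{algorithmic}[1]
\REQUIRE $x\in\X$, accuracy $\eta>0$.
\STATE $y\leftarrow y_0$, \ $E\leftarrow E_0(x)$.
\WHILE{$E>\eta$}
\STATE $v\leftarrow y$. Define $\theta>0$ by $L\theta^q=\tau E/4$, and put
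$m=\theta/(3\tau)$.
\FOR{$i=1,\dots,\lceil74/\tau\rceil$}
\STATE Put $w=(1-\tau)y+\tau v$, \ $u=T(w)$, \ $G=\nabla f(u)$.
\IF{$f(u)\le f(y)-\tau E/4$}
\STATE $y\leftarrow u$. \hfill(descent)
\ELSE
\STATE $v\leftarrow v-m\,G/\|G\|$. \hfill(cut)
\ENDIF
\ENDFOR
\STATE $E\leftarrow E/2$.
\ENDWHILE
\RETURN $y$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:inner}
Algorithm~\ref{alg:inner} returns a point $y$ with $e_x(y)\le\eta$, together
with the value $\Sh(x,y)$, after at most
$1+2\lceil74/\tau\rceil\lceil\log_2^+(E_0(x)/\eta)\rceil$ calls of the
higher-order oracle.
\end{lemma}

\begin{proof}
There is one call at $y_0$, and each step makes one call at $w$ and one at $u$.
This gives the count. It remains to show that $e_x(y)\le E$ each time line 2 is
reached.

At the start, let $R=\|y_0-y^*\|$. By \eqref{eq:growth} and convexity,
$\frac\sigma qR^q\le e_x(y_0)\le\|\nabla f(y_0)\|R$. Thus
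$R^{q-1}\le q\|\nabla f(y_0)\|/\sigma$, and so $e_x(y_0)\le E_0(x)$.

Now suppose that the \textbf{for} loop starts with $e_x(y)\le E$ but ends with
$e_x(y)>E/2$. Since $f(y)$ never increases, $e_x(y)>E/2$ throughout the loop.
We count its steps.

\emph{There are fewer than $2/\tau$ descents,} because each lowers $e_x(y)$ by
at least $\tau E/4$.

\emph{There are at most $72/\tau$ cuts.} At a cut, apply convexity twice at the
point $(1-\tau)y+\tau y^*=w-\tau(v-y^*)$, and then use the failure of the test
in line 6:
\[
f(u)+\ip{G}{w-u}-\tau\ip{G}{v-y^*}
\le f\big((1-\tau)y+\tau y^*\big)
\le f(y)-\frac{\tau E}{2}
< f(u)-\frac{\tau E}{4}.
\]
Since $\tau E/4=L\theta^q$, Lemma~\ref{lem:step} gives
\[
\tau\ip{G}{v-y^*}>\ip{G}{w-u}+L\theta^q\ge\tau m\|G\|.
\]
Hence $G\ne0$, and
\[
\Big\|v-m\frac{G}{\|G\|}-y^*\Big\|^2
=\|v-y^*\|^2-2m\frac{\ip{G}{v-y^*}}{\|G\|}+m^2\le\|v-y^*\|^2-m^2 .
\]
Descents leave $v$ unchanged, and at the start of the loop
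$\|v-y^*\|^q\le qE/\sigma$ by \eqref{eq:growth}. So the number of cuts is at
most
\[
\frac{(qE/\sigma)^{2/q}}{m^2}
=9\tau^2\Big(\frac{4qL}{\sigma\tau}\Big)^{2/q}
=\frac{9(4q)^{2/q}}{\tau}\le\frac{72}{\tau}.
\]
Here we used $L/(\sigma\tau)=\tau^{-3q/2}$, which is the definition of $\tau$,
and $4q\le8^{q/2}$ for $q\ge2$.

The loop thus has fewer than $74/\tau$ steps, a contradiction. So it ends with
$e_x(y)\le E/2$, as required.
\end{proof}

The exponent $2/(3q-2)$ is simply the one that makes the two counts equal in
order.

\subsection*{The Combined Approach}

We run Algorithm~\ref{alg:outer} and obtain $\yt$ and $\yt'$ from
Algorithm~\ref{alg:inner} with $\eta=\delta/2$. The number
$\bar E=\sup_{x\in\X}E_0(x)$ will appear under a logarithm, and it is finite.
Indeed, for each coordinate vector $b$, concavity places
$\ip{\nabla_yF(x,y_0)}{b}$ between $F(x,y_0+b)-F(x,y_0)$ and
$F(x,y_0)-F(x,y_0-b)$, and both are continuous in $x$ on the compact set $\X$.

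\begin{theorem}\label{thm:main}
Let the assumptions of Section 2 hold, let $N$ be given by \eqref{eq:N}, and
put $\eta_*=\eps/(40\max\{L_0,2M_*\})$. The combined approach returns an
$\eps$-solution of \eqref{eq:problem} after at most $N$ calls of the
first-order oracle and at most
\[
2N\left(1+2\Big\lceil74\Big(\frac L\sigma\Big)^{\frac2{3q-2}}\Big\rceil
\Big\lceil\log_2^+\frac{\bar E}{\eta_*}\Big\rceil\right)
\]
calls of the higher-order oracle. In particular, for $\Delta>0$ and
$\eps\to0$, these numbers are
\[
\mathcal O\left(\frac{L_g^{1/\alpha}\Delta}{\eps^{\frac{1+\alpha}{2\alpha}}}\right)
\qquad\text{and}\qquad
\widetilde{\mathcal O}\left(\frac{L_g^{1/\alpha}\Delta}{\eps^{\frac{1+\alpha}{2\alpha}}}
\Big(\frac{L}{\sigma}\Big)^{\frac{2}{3(p+\nu)-2}}\right),
\]
where the constants depend only on $\alpha$, and $\widetilde{\mathcal O}$ hides
one factor $\log(1/\eps)$.
\end{theorem}

\begin{proof}
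By Lemma~\ref{lem:outer} there are at most $N$ trials. Each makes one
first-order call and solves two inner problems to accuracy
$\delta/2\ge\eta_*$. Lemma~\ref{lem:inner} bounds the cost of each inner
problem. Finally,
$M_*/\eps=(40L_g)^{1/\alpha}\eps^{-\frac{1+\alpha}{2\alpha}}$, while
$|\log_2(L_0/M_*)|$ and $\log_2^+(\bar E/\eta_*)$ are
$\mathcal O(\log(1/\eps))$.
\end{proof}

\begin{remark}
These are the two bounds of \cite[Theorem 2]{AGDSR}. Three points help in
comparing the statements.
\begin{enumerate}
\item In place of $L$, that theorem has $\widehat L=\max\{L_{yx},L_{yy}\}$,
where $L_{yx}$ is a H\"older constant of $\nabla_y^pF$ in $x$. We do not need
this constant. Since an inner problem costs at least one call, the ratio
$\widehat L/\sigma$ there is to be read as $\max\{1,\widehat L/\sigma\}$, which
is at least $L/\sigma$.
\item The text of \cite{AGDSR} describes $\Delta$ as the initial gap of $g$,
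and its listing of the outer method stops on the unsquared gradient mapping.
The estimate it applies, \cite[Corollary 2]{Dvu}, involves the gap of $g+r$ and
the squared gradient mapping, and it is quoted in that form in \cite{AGDSR}. We
follow the estimate. The term $r$ cannot be left out of $\Delta$, because a
minimizer of $g$ need not be nearly stationary for $g+r$.
\item For $\nu=0$ the exponent $1/\alpha$ is undefined, so assuming $\nu>0$
loses nothing.
\end{enumerate}
\end{remark}

\begin{remark}\label{rem:uaf}
One may keep Restarted UAF as the inner solver, as in \cite{AGDSR}. Let
$f=\varphi+h$ have convex summands and be uniformly convex of degree $q=p+\nu$
with constant $\sigma$, and let $\nabla^p\varphi$ be $\nu$-H\"older with
constant $L$. By \cite[(1.13)]{SJM}, that method reaches accuracy $\eta$ in
$\mathcal O((L/\sigma)^{2/(3q-2)}\log(1/\eta))$ iterations. The bound on the
initial distance that it requires can be taken as $(q\bar E/\sigma)^{1/q}$.
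Lemma~\ref{lem:outer} does not depend on the inner solver, so multiplying this
count at $\eta=\eta_*$ by $2N$ gives the statement of \cite{AGDSR} for that
pairing, with iterations counted as they are there. We do not reprove the rate
of Restarted UAF, and Theorem~\ref{thm:main} does not use it.
\end{remark}

\section{Conclusions}

Both oracle bounds for non-convex uniformly concave saddle point problems
follow from two short inequalities and two counting arguments. On the outer
level, the growth of the inner objective around its maximizer gives an upper
model of the maximum function directly. On the inner level, a tensor step that
fails to lower the objective separates the auxiliary point from the solution by
a fixed margin, and this can happen only a limited number of times. We have not
optimized the numerical constants. The inner method uses the values of $L$ and
$\sigma$, and it would be useful to have an equally short analysis of a version
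that adapts to them.

\end{document}
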